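# ON THE TWO-STEP DENSITY ESTIMATION METHOD FOR HEAVY-TAILED DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-step method, a mixture of $m$ normal densities is fitted to the sample and then used to choose $m$ bandwidths. We study it on the line, for fixed $m$, the Gaussian kernel, and the maximum likelihood fit with variances bounded from below. If $P(\log|X|>t)\le 1/g(t)$ and the $m$-th iterate of $g$ eventually exceeds $e^{\kappa t}$ for some $\kappa>5$, the method is $L^1$-consistent. For every $m\ge2$ the constant $5$ is sharp. For regularly varying tails of index $a\in(0,2)$ we find the asymptotic form of the fitted mixture. Its widest component has weight asymptotic to $1/(\log n\,\log\log n\cdots\log_{m-1}n)$, whatever $a$ is. If $a<10/7$ and the density has bounded variation, the $L^1$ error is asymptotically twice this number, and no fixed point of the EM algorithm gives a rate better than logarithmic.

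## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent real random variables with an unknown density $f$. Let $K$ be the standard normal density and put $K_h(x)=h^{-1}K(x/h)$. The kernel estimator
$$\widehat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i) \tag{1.1}$$
has integrated squared error of order $n^{-4/5}$ if $f$ is smooth and $h$ is of order $n^{-1/5}$. The rule of thumb **[12]** takes $h=1.06\,\widehat\sigma n^{-1/5}$, the bandwidth that would be best for the fitted normal density.

One normal density describes skewed or multimodal data poorly. Jarnicka **[9]** therefore fits a mixture of $m$ normal densities, called the pilot, by the EM algorithm **[5]**. Each observation is shared among the components according to its posterior probabilities, and each component gets its own bandwidth. An estimator of this form appeared earlier as the filtered kernel estimator of Marchette, Priebe, Rogers and Solka **[10]**. For mixture pilots with a single bandwidth see **[4]**.

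The aim in **[9]** is a method that works for a wide class of densities. It is argued there that the number of components matters little, and $m=2$ is recommended. However, the theorems on the estimator in **[9]** treat the posterior probabilities and the bandwidths as fixed. Two questions thus remain: for which densities does the complete procedure work, and how does the answer depend on $m$?

The usual theory of misspecified likelihood **[15]** describes a fit through the Kullback–Leibler projection of $f$ on the model. When the variance is infinite, every finite normal mixture has expected log-likelihood $-\infty$, and that theory does not apply.

The closest results known to us concern related procedures. Hennig **[8]** showed that outliers sent to infinity in a fixed sample can capture components of a fitted mixture. Blanchard, Jaffe and Zhivotovskiy **[2]** showed that $k$-means may be inconsistent without a second moment. The consistency of likelihood cross-validation is governed by the extreme observations **[3]**, and the tails also govern the error of the square root law for variable bandwidths **[7]**, **[14]**. General sufficient conditions for the consistency of variable kernel estimators are given in **[6]**. Tail conditions for Bayesian normal mixtures with an unbounded number of components are studied in **[11]**.

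In this paper we give a sharp tail condition for the consistency of the two-step method. The critical tail for $m\ge2$ components is described by an $m$-th *iterative root* of $e^{5t}$. Two components suffice for every density having a finite moment of some positive order, which supports the recommendation of **[9]**. Yet for every $m$ there is a density for which $m$ components fail and $m+1$ succeed.

We also determine the maximum likelihood mixture for power tails with infinite variance, and deduce the error of the estimator. For the standard Cauchy density and $m=2$, the $L^1$ error is asymptotic to $2/\log n$ and the integrated squared error to $\pi/(12\log^3n)$.

Section 2 defines the method and states the results. Section 3 deals with the bandwidths and Section 4 with the pilot. The error for power tails is computed in Section 5, and Section 6 contains examples.

## 2. The two-step method and the main results

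The number $m\ge1$ is fixed throughout. We write $P_nu=n^{-1}\sum_iu(X_i)$ and $P_n[u;B]=P_n(u\mathbf 1_B)$. We put $\bar F(x)=P(|X|>x)$ and denote its empirical version by $\bar F_n$.

A *pilot* is a mixture with positive weights,
$$f_0=\sum_{j=1}^m\alpha_jf_j,\qquad f_j(x)=K_{\sigma_j}(x-\mu_j).$$
Its posterior probabilities are $\phi_j=\alpha_jf_j/f_0$.

DEFINITION 2.1. Fix $s\ge0$. A pilot is *stationary* if, for all $j$,
$$\alpha_j=P_n\phi_j,\qquad \mu_j=\frac{P_n(\phi_jX)}{\alpha_j},\qquad \sigma_j^2=\max\Big\{s^2,\frac{P_n(\phi_j(X-\mu_j)^2)}{\alpha_j}\Big\}>0. \tag{2.1}$$
For $s>0$, a *maximum likelihood pilot* maximizes $P_n\log f_0$ subject to $\sigma_j\ge s$ for all $j$.

For $s=0$, the stationary pilots are the fixed points of the EM scheme of **[9]**. The unrestricted likelihood is unbounded for $m\ge2$, and the bound $\sigma_j\ge s>0$ is a usual remedy **[8]**.

The right-hand sides of (2.1) give the EM step under this bound. The step does not decrease the likelihood, increases it unless (2.1) holds, and maps the parameters into a bounded set. Hence a maximum likelihood pilot exists and is stationary. Zero weights are avoided by repeating a component.

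DEFINITION 2.2. Given a pilot, the *two-step estimator* is
$$\widehat f(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\phi_j(X_i)K_{h_j}(x-X_i),$$
where $(h_1,\dots,h_m)\in(0,\infty)^m$ minimizes
$$\frac14\int\Big(\sum_j\alpha_jh_j^2f_j''\Big)^2+\frac1{\sqrt{2\pi}\,n}\sum_{j,k}\frac{w_{jk}}{\sqrt{h_j^2+h_k^2}},\qquad w_{jk}=\int\phi_j\phi_kf_0. \tag{2.2}$$

Formula (2.2) is the asymptotic mean integrated squared error of **[9]**, with the pilot in place of the unknown density. For $m=1$ it gives the rule of thumb. Our results hold for every measurable choice among the admitted pilots and minimizers.

Limits of random quantities, including the symbols $o$ and $\sim$, are understood in probability. The abbreviation w.h.p. means "with probability tending to one". The positive constants $c,C$ may change from line to line and do not depend on $n$ or on the sample.

For a nondecreasing function $g$ tending to infinity, let $g^{\circ m}$ be its $m$-th iterate and put
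$$\kappa_m(g)=\liminf_{t\to\infty}\frac{\log g^{\circ m}(t)}{t}.$$
We call $g$ *regular* if $\log g(t)=o(t)$ and $g(\lambda t)/(t\,g(t))\to\infty$ for every $\lambda>1$.

THEOREM 2.3. (a) *Suppose that $P(\log|X|>t)\le1/g(t)$ for large $t$ and that $\kappa_m(g)>5$. Then, for the maximum likelihood pilot, $\|\widehat f-f\|_1\to0$.*

(b) *Suppose that $g$ is regular, that the density of $\log|X|$ is at least $1/(t\,g(t))$ for large $t$, and that $\kappa_m(g)<5$. Then there is a sequence of sample sizes along which $\|\widehat f-f\|_1\to2$ for every choice of stationary pilots.*

Part (a) requires no smoothness of $f$ and no regularity of $g$. In Section 6 we construct, for all $m\ge2$ and $\kappa\ge1$, a regular $g$ with $\kappa_m(g)=\kappa$ and a density satisfying both tail assumptions. The constant $5$ is therefore sharp.

For the next two theorems assume that the tail is regularly varying:
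$$\lim_{x\to\infty}\bar F(\lambda x)/\bar F(x)=\lambda^{-a}\quad\text{for all }\lambda>0,\qquad\text{where }0<a<2. \tag{2.3}$$
Put $\gamma=1/a-1/2$ and $Q(y)=\inf\{x\ge0:\bar F(x)\le1/y\}$. Define
$$N_m=n,\qquad N_{j-1}=\log N_j\quad(j=m,\dots,1).$$
Thus $N_j=\log_{m-j}n$, where $\log_k$ is the $k$-fold logarithm. Empty products equal one.

THEOREM 2.4. *Assume (2.3), and order the components of the maximum likelihood pilot so that $\sigma_1\le\dots\le\sigma_m$. Then, for $j=1,\dots,m$,*
$$\alpha_j\sim\frac1{N_1\cdots N_{j-1}},\qquad \log\sigma_j\sim\gamma\log N_j,\qquad \frac{\mu_j}{\sigma_j}\to0.$$
*More precisely,*
$$\sigma_j\sim\frac{Q(N_1\cdots N_j)}{\sqrt{2\gamma N_j}}\quad(j<m),\qquad \sigma_m^2\sim N_1\cdots N_{m-1}\,P_nX^2.$$

To first order, the weights depend on neither $f$ nor $a$. One component takes almost the whole sample, however many well separated modes $f$ has, and all the others are spent on the tails. W.h.p. the bound $\sigma_j\ge s$ is inactive.

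THEOREM 2.5. *Assume (2.3).*

(a) *If $a<10/7$ and $f$ has bounded variation, then, for the maximum likelihood pilot,*
$$\|\widehat f-f\|_1\sim\frac2{\log n\,\log_2n\cdots\log_{m-1}n}.$$

(b) *If $a<10/7$, there is $c>0$ such that w.h.p. every stationary pilot gives*
$$\|\widehat f-f\|_1\ge c(\log n)^{1-m}.$$

(c) *If $10/7<a<2$ and $f$ belongs to the Sobolev space $W^{2,2}(\mathbb R)$, then, for the maximum likelihood pilot,*
$$\|\widehat f-f\|_2^2=n^{4/a-14/5+o(1)}.$$

REMARK 2.6. We do not treat the borderline $\kappa_m(g)=5$, the rate at $a=10/7$, a number of components growing with $n$, or the EM algorithm stopped before it reaches a fixed point. Global maximization of the likelihood is not essential; see Remark 4.6.

### 2.1. Properties of the estimator

Let $D_n$ be the uniform distance between the empirical and the true distribution function. Then $D_n=O_P(n^{-1/2})$.

We also use the following fact. For each fixed $\theta<1$, w.h.p.
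$$\frac12\le\frac{P_n(|X|\in I)}{P(|X|\in I)}\le2\quad\text{for all intervals }I\text{ with }P(|X|\in I)\ge n^{-\theta}. \tag{2.4}$$
To see this, cut $[0,\infty)$ into $n$ intervals of probability $1/n$. Apply Chernoff's inequality to the at most $n^2$ unions of consecutive intervals, and enclose $I$ between two such unions.

Write $\widehat f-f=\sum_je_j$, and let $b_j$ be the bias part of $e_j$:
$$e_j=K_{h_j}*(\phi_jP_n)-\phi_jf,\qquad b_j=K_{h_j}*(\phi_jf)-\phi_jf.$$

LEMMA 2.7. *For every stationary pilot, every $R>0$ and every integrable function $u$ with finite total variation $V(u)$,*
$$\Big|\int\phi_jf-\alpha_j\Big|\le CD_n,\qquad \|e_j-b_j\|_\infty\le \frac{CD_n}{h_j},\qquad \|e_j\|_1\le2\alpha_j+CD_n, \tag{2.5}$$
$$\|e_j\|_1\le2\bar F(R)+4\|f-u\|_1+Ch_jV(u)+CD_n(1+R/h_j). \tag{2.6}$$
*Here $C$ depends only on $m$.*

PROOF. The functions $q_{jl}=\log(\alpha_jf_j/\alpha_lf_l)$ are polynomials of degree at most two, and
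$$\phi_j'=\sum_{l\ne j}\phi_j\phi_lq_{jl}',\qquad \phi_j\phi_l\le\frac{e^{q_{jl}}}{(1+e^{q_{jl}})^2}\le e^{-|q_{jl}|}\quad(l\neq j). \tag{2.7}$$
Integrating over the at most two intervals on which $q_{jl}$ is monotone gives $V(\phi_j)\le2m$.

For a continuous function $v$ of bounded variation, integration by parts gives $|P_nv-\int vf|\le V(v)D_n$. Taking $v=\phi_j$ and $v=\phi_jK_{h_j}(x-\cdot)$ yields the first two bounds in (2.5). The third follows from the first.

Since $\|u\|_\infty\le V(u)$, we have
$$\|b_j\|_1\le2\|f-u\|_1+h_jV(\phi_ju)\le2\|f-u\|_1+Ch_jV(u).$$
Finally, $\|e_j\|_1=\int e_j+2\int(e_j)_-$. Bound $(e_j)_-$ by $f$ outside $[-R,R]$ and by $|b_j|+CD_n/h_j$ inside. This gives (2.6). □

## 3. The bandwidths chosen by the criterion

If $u_j\ge0$ are not all zero, then
$$\int\Big(\sum_j u_jf_j''\Big)^2>0, \tag{3.1}$$
because a positive integrable function cannot be affine. Hence (2.2) tends to infinity as $\max_jh_j\to\infty$. It also does so as $\min_jh_j\to0$, so a minimizer exists. There is no formula for it, but we can bound it uniformly over all pilots.

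LEMMA 3.1. *There are constants depending only on $m$ such that every critical point of (2.2) satisfies*
$$c\,\alpha_j^{1/3}\sigma_jn^{-1/5}\le h_j\le C\,\alpha_j^{-1/2}\sigma_jn^{-1/5},\qquad j=1,\dots,m.$$

PROOF. Put $z_j=h_j/\sigma_j$, $y_j=\alpha_jz_j^2$ and $Y=\max_jy_j$. With $\rho_{jk}^2=\sigma_j^2+\sigma_k^2$, define
$$M_{jk}=\sigma_j^3\sigma_k^2\int f_j''f_k''=\frac{\sigma_j^3\sigma_k^2}{\rho_{jk}^5}K^{(4)}\Big(\frac{\mu_j-\mu_k}{\rho_{jk}}\Big).$$
These entries are bounded, and they are invariant under a common affine change of the components. Applying $\sigma_jh_j\,\partial/\partial h_j$ to (2.2) gives
$$y_j(My)_j=\frac{2\sigma_j}{\sqrt{2\pi}\,n}\sum_k\frac{w_{jk}h_j^2}{(h_j^2+h_k^2)^{3/2}}.$$
Since $\sum_kw_{jk}=\alpha_j$ and $w_{jj}\ge\alpha_j^2$, it follows that
$$\frac{c\alpha_j^2}{nz_j}\le y_j(My)_j\le\frac{C\alpha_j}{nz_j}. \tag{3.2}$$

We claim that, for all means and variances and all vectors $y\ge0$,
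$$\max_j\,y_j(My)_j\ge cY^2. \tag{3.3}$$
Suppose not. Then there is a sequence with $Y=1$ along which the upper limit of the left-hand side is at most zero. Pass to a subsequence along which $y$ and all the ratios $\sigma_j/\sigma_k$ and $(\mu_j-\mu_k)/\sigma_k$ converge in the extended real line. Call $j$ and $k$ equivalent if the two limits lie in $(0,\infty)$ and in $\mathbb R$, respectively. For inequivalent indices, $M_{jk}\to0$.

Take a class $J$ containing an index with $y_j\to1$. After an affine change, the means and variances in $J$ converge to finite limits, those of the variances being positive. In the limit,
$$\sum_{j\in J}\sigma_j^{-1}y_j(My)_j=\int\Big(\sum_{j\in J}y_j\sigma_j^2f_j''\Big)^2,$$
which is positive by (3.1). This contradiction proves (3.3).

Let $j$ attain the maximum in (3.3). Since $(My)_j\le CY$, we have $z_j^2\ge y_j\ge cY$. Then (3.2) gives $Y^2\le C/(n\sqrt Y)$, that is, $Y\le Cn^{-2/5}$. This is the upper bound of the lemma.

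For every $j$, (3.2) now gives $\alpha_j^2/(nz_j)\le C\alpha_jz_j^2n^{-2/5}$, which is the lower bound. □

## 4. The pilot function

### 4.1. Fixed points of the EM algorithm

For a stationary pilot, (2.1) gives
$$P_n[\phi_j;|X-\mu_j|\ge r]\le\frac{\alpha_j\sigma_j^2}{r^2}, \tag{4.1}$$
$$\alpha_j(\mu_j^2+\sigma_j^2-s^2)\le P_n(\phi_jX^2)\le\alpha_j(\mu_j^2+\sigma_j^2). \tag{4.2}$$
The right-hand inequality in (4.2) is an equality if $\sigma_j>s$.

Let $*$ denote an index of largest weight, so that $\alpha_*\ge1/m$. We first show that all components of substantial weight have comparable scales.

LEMMA 4.1. *Let $0<\delta\le1/m$ and $D_n\le\delta/8$. There is $C=C(f,\delta)$ such that, in every stationary pilot, every component with $\alpha_j\ge\delta$ satisfies*
$$\sigma_j\ge1/C,\qquad|\mu_j|\le C\sigma_j,\qquad1/C\le\sigma_j/\sigma_*\le C.$$

PROOF. Choose $R$ and $\eta>0$ so that the set $\{|x|>R\}$ and every interval of length $\eta$ have probability less than $\delta/4$. Their empirical probabilities are less than $\delta/2$.

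By (4.1), the interval $|x-\mu_j|<2\sigma_j$ has empirical probability at least $3\delta/4$. It is therefore longer than $\eta$ and meets $[-R,R]$. This gives the first two bounds, and shows that $f_0\ge c/\sigma_j$ on $[-R,R]$.

If also $\alpha_l\ge\delta$, then
$$\delta\le P_n\phi_l\le\delta/2+C\sigma_j/\sigma_l.$$
Thus $\sigma_l\le C\sigma_j$ for any two such components. □

COROLLARY 4.2. *Consider any sequence of stationary pilots. If $\sigma_*n^{-1/5}\to0$, then $\|\widehat f-f\|_1\to0$. If $\sigma_*n^{-1/5}\to\infty$, then $\|\widehat f-f\|_1\to2$.*

PROOF. Fix $\delta$. By Lemmas 3.1 and 4.1, w.h.p. every component with $\alpha_j\ge\delta$ has $h_j$ within a constant factor of $\sigma_*n^{-1/5}$, and $h_j\ge cn^{-1/5}$. In particular $D_n/h_j\to0$.

In the first case, apply (2.6) to these components and (2.5) to the others. We obtain
$$\|\widehat f-f\|_1\le m\big(2\delta+2\bar F(R)+4\|f-u\|_1\big)+o(1),$$
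and the bracket can be made arbitrarily small.

In the second case, $\int_{-R}^R\widehat f\le m\delta+o(1)$ for all $R$ and $\delta$, which gives the assertion. □

COROLLARY 4.3. *If $EX^2<\infty$, then $\sigma_*$ is almost surely bounded. If $EX^2=\infty$, then $\sigma_*\to\infty$ almost surely. Both statements hold uniformly over stationary pilots.*

PROOF. The first statement follows from $\sigma_*^2\le s^2+mP_nX^2$.

For the second, take a sample path with $D_n\to0$, and suppose that $\sigma_*$ stays bounded along a subsequence of stationary pilots. We may assume that the weights converge. By Lemma 4.1, the components with positive limiting weight have bounded means and variances. The total weight of the other components tends to zero. By (4.2),
$$E[X^2;|X|\le R]=\lim P_n[X^2;|X|\le R]$$
is then bounded independently of $R$, a contradiction. □

Thus, for every $m$, the principal bandwidth $h_*$ has the usual order $n^{-1/5}$ exactly when the variance is finite.

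The next lemma is the main tool. It says that a stationary pilot can skip a long range of scales only if the sample is sparse just beyond the reach of the last component below that range.

LEMMA 4.4. *For a stationary pilot and $L\ge1$, let*
$$A(L)=\Big\{j:\ \log\sigma_j<L,\quad\alpha_j\ge1/L,\quad|\mu_j|\le\tfrac12\sigma_j\sqrt L\Big\}.$$
*Suppose that $A(L)\ne\emptyset$, and put $S=\max_{j\in A(L)}\sigma_j$ and $T=S\sqrt L/4$. Divide $[T/2,T]$ into $4m$ equal intervals. If $\log S\le L/8$, then one of these intervals $I$ satisfies*
$$P_n(|X|\in I)\le C/L,$$
*where $C$ depends only on $m$.*

PROOF. The intervals have length $\Delta=T/(8m)$. Each of the numbers $|\mu_l|$ is at distance less than $\Delta$ from at most three of them. Hence some interval $I$ is at distance at least $\Delta$ from all these numbers. We bound $P_n[\phi_l;|X|\in I]$ in four cases.

(i) If $\alpha_l<1/L$, it is less than $1/L$.

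(ii) If $\sigma_l\le S$, then by (4.1) it is at most $S^2/\Delta^2=1024m^2/L$.

(iii) Suppose that $\log\sigma_l\ge L$. For $|x|\le T$, the component of $A(L)$ with scale $S$ gives
$$f_0(x)\ge\frac{e^{-L/8-9L/32}}{\sqrt{2\pi}\,L}.$$
Hence $\phi_l(x)\le Le^{-19L/32}\le C/L$ for these $x$.

(iv) In the remaining case $\sigma_l>S$, so $l\notin A(L)$, and this forces $|\mu_l|>\frac12\sigma_l\sqrt L$. Then $|x-\mu_l|\ge\sigma_l\sqrt L/4$ for $|x|\le T$, and (4.1) gives the bound $16/L$.

Summing over $l$ completes the proof. □

The likelihood itself enters only through the following upper bound.

LEMMA 4.5. *Suppose that $P(\log|X|>t)\le1/g(t)$ for large $t$. Let $\tau=\tau(n)\to\infty$ satisfy $g^{\circ m}(\tau)/n\to\infty$. Then the maximum likelihood pilot satisfies $\log\sigma_*\le(1+o(1))\tau$.*

PROOF. For levels $\tau_0,\dots,\tau_{m-1}\ge\log s$, put
$$W=P_n\min\{\tau_k:\tau_k\ge\log|X|\},$$
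where the minimum of the empty set is $+\infty$. Let $\tilde f$ be the mixture with equal weights, zero means and standard deviations $e^{\tau_k}$. Then $-P_n\log\tilde f\le W+C$.

Take $\tau_k=g^{\circ k}(\tau)$. W.h.p. no $\log|X_i|$ exceeds $\tau_{m-1}$, and then
$$W\le\tau+\sum_{k=1}^{m-1}\tau_kP_n(\log|X|>\tau_{k-1}).$$
Each term of the sum has expectation at most one. Therefore $-P_n\log f_0\le\tau+O_P(1)$.

On the other hand,
$$-P_n\log f_0=\sum_jP_n\Big(\phi_j\log\frac{\phi_j}{\alpha_j}\Big)-\sum_jP_n(\phi_j\log f_j)\ge\sum_j\alpha_j\log\sigma_j,$$
by Jensen's inequality and the bound $f_j\le1/\sigma_j$. Hence
$$\sum_j\alpha_j\log(\sigma_j/s)\le\tau+O_P(1).$$
All terms on the left are nonnegative. Keeping those with $\alpha_j\ge\delta$ and using Lemma 4.1, we get $(1-m\delta)\log\sigma_*\le\tau+O_P(1)$. Since $\delta$ is arbitrary, the lemma follows. □

REMARK 4.6. Choose the levels that minimize $W$; this is a dynamic programming problem on the ordered values $|X_i|$. The proof above applies to any stationary pilot with $s>0$ whose likelihood is at least that of the resulting mixture $\tilde f$. So do all our results on the maximum likelihood pilot. In particular, they cover any stationary pilot to which the EM algorithm with the bound $s$ converges when started at $\tilde f$.

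### 4.2. The threshold for consistency

PROOF OF THEOREM 2.3. (a) Choose $\beta<1/5$ with $\beta\kappa_m(g)>1$. Lemma 4.5 applies with $\tau=\beta\log n$ and gives $\sigma_*\le n^{\beta+o(1)}$. Now use Corollary 4.2.

(b) Choose $\kappa_m(g)<\kappa'<\kappa''<5$ and $\lambda>1$ with $\lambda^2\kappa''<5$. There is a sequence $\tau\to\infty$ along which $g^{\circ m}(\tau)\le e^{\kappa'\tau}$. We consider the sample sizes $n=\lceil e^{\kappa''\tau}\rceil$. Put
$$\tau_k=g^{\circ k}(\tau),\qquad L_k=\tau_k/\lambda^2,\qquad k=0,\dots,m.$$
Regularity implies $g(t)/t\to\infty$. Hence $L_{k-1}=o(L_k)$, and $\tau_k\le n^{\kappa'/\kappa''}$ for all $k$.

We claim that w.h.p. every stationary pilot has $\log\sigma_*\ge L_0$. Suppose that $\log\sigma_*<L_0$. There are only $m-1$ other components, so one of the $m$ ranges $[L_{k-1},L_k)$ contains none of the numbers $\log\sigma_j$.

Apply Lemma 4.4 with $L=L_k$. By Lemma 4.1, $*\in A(L)$ and $S\ge c$, so $T\to\infty$. Moreover, $\log S<L_{k-1}\le L/8$. We obtain an interval $I$ with
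$$P_n(|X|\in I)\le C/\tau_k. \tag{4.3}$$

Since $\log g(t)=o(t)$, for large $n$ we have
$$\log T\le L_{k-1}+\tfrac12\log g(\tau_{k-1})\le u,\qquad\text{where }u=\tau_{k-1}/\lambda.$$
The image of $I$ under the logarithm has length at least $1/(8m)$. The lower bound on the density of $\log|X|$ therefore gives
$$\tau_k\,P(|X|\in I)\ge\frac{g(\lambda u)}{8m\,u\,g(u)}\longrightarrow\infty.$$
By (2.4) with $\theta=\kappa'/\kappa''$, this contradicts (4.3), and the claim is proved.

Finally, $L_0\sim(\log n)/(\lambda^2\kappa'')$, so $\sigma_*n^{-1/5}\to\infty$ and Corollary 4.2 applies. □

### 4.3. Fitting a normal mixture to power tails

We use standard consequences of (2.3); see **[1]**, Chapter 1. We have $\bar F(x)=x^{-a+o(1)}$, and $\bar F(x)\sim1/y$ implies $x\sim Q(y)$. Moreover, as $T\to\infty$,
$$\sup_{x\le T}x^2\bar F(x)\sim T^2\bar F(T),\qquad\int_0^Tx\bar F(x)\,dx\sim\frac{T^2\bar F(T)}{2-a}. \tag{4.4}$$

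PROOF OF THEOREM 2.4. Write $t_j=\log\sigma_j$.

*Step 1: the scales separate.* Apply Lemma 4.5 with $g(t)=e^{at/2}$ and $\tau=4N_0/a$. By induction, $g^{\circ j}(\tau)\ge N_j^2$ for large $n$, so the lemma applies. It gives $\log\sigma_*\le C\log N_1$ w.h.p.

Fix $\theta\in(0,1)$ and $j\in\{1,\dots,m\}$, and take $L=N_j^\theta$ in Lemma 4.4. By Lemma 4.1, w.h.p. $*\in A(L)$, and $T\to\infty$. If $\log S\le L/8$, then Lemma 4.4 and (2.4) give $P(|X|\in I)\le C/L$. By (2.3), this probability is at least $c\bar F(T)$. Hence $T\ge L^{1/a-o(1)}$, and so $S\ge L^{\gamma-o(1)}$. The last inequality also holds if $\log S>L/8$.

Thus, w.h.p., for each $j$ some component satisfies
$$\alpha\ge N_j^{-\theta},\qquad(\gamma\theta-o(1))N_{j-1}\le\log\sigma<N_j^\theta.$$
These $m$ ranges for $\log\sigma$ are disjoint and increase with $j$. There are only $m$ components, so the component found for $j$ is the $j$-th one. Taking $\theta$ close to $0$ and close to $1$, we obtain
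$$\alpha_j=N_j^{-o(1)},\qquad t_j\ge(\gamma-o(1))\log N_j,\qquad t_j=o(t_{j+1})\quad(j<m). \tag{4.5}$$
In particular, $\log\alpha_j=o(t_j)$, and w.h.p. all $\sigma_j$ exceed $\max\{1,s\}$.

*Step 2: the components are centred.* Put $R=N_j^{\gamma/2}$. By (4.5) and Markov's inequality, $R=o(\sigma_j)$ and $\bar F_n(R)=o(\alpha_j)$. From (2.1), (4.2) and the Cauchy–Schwarz inequality,
$$|\mu_j|\le R+\big(\bar F_n(R)/\alpha_j\big)^{1/2}(\mu_j^2+\sigma_j^2)^{1/2}.$$
Therefore $\mu_j=o(\sigma_j)$. Together with (4.5), this gives
$$P_n\Big(X^2\sum_{i\le j}\phi_i\Big)=\sum_{i\le j}\alpha_i(\mu_i^2+\sigma_i^2)\sim\alpha_j\sigma_j^2,\qquad j=1,\dots,m. \tag{4.6}$$

*Step 3: the boundaries between components are sharp.* For $j<m$, put
$$T_j=\sigma_j\sqrt{2t_{j+1}},\qquad\Psi_j=\sum_{l>j}\phi_l.$$
For each $\varepsilon\in(0,1)$ there is $c>0$ such that w.h.p.
$$\begin{aligned}\Psi_j(x)&\le e^{-\varepsilon t_{j+1}}&&\text{for }|x|\le(1-\varepsilon)T_j,\\ 1-\Psi_j(x)&\le e^{-cx^2/\sigma_j^2}&&\text{for }|x|\ge(1+\varepsilon)T_j.\end{aligned} \tag{4.7}$$
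Indeed, in the first region $\alpha_jf_j(x)\ge\exp\{-((1-\varepsilon)^2+o(1))t_{j+1}\}$, while $f_l\le e^{-t_{j+1}}$ for $l>j$. In the second region, for $i\le j$,
$$\alpha_if_i(x)\le\exp\Big\{-(1-o(1))\frac{x^2}{2\sigma_j^2}\Big\},\qquad \alpha_{j+1}f_{j+1}(x)\ge\exp\Big\{-(1+o(1))t_{j+1}-\frac{x^2}{\sigma_{j+1}^2}\Big\}.$$
There we also have $t_{j+1}\le(1+\varepsilon)^{-2}x^2/(2\sigma_j^2)$. Since $\sigma_j=o(\sigma_{j+1})$, (4.7) follows.

*Step 4: the EM equations.* Let $p_j=P_n\Psi_j=\sum_{l>j}\alpha_l$. Since $e^{-\varepsilon t_{j+1}}=o(\alpha_{j+1})$, (4.7) gives
$$(1-o(1))\bar F_n((1+\varepsilon)T_j)\le p_j\le(1+o(1))\bar F_n((1-\varepsilon)T_j).$$
We know that $p_j=n^{-o(1)}$ and $\|\bar F_n-\bar F\|_\infty\le2D_n$. By (2.3), it follows that $\bar F(2T_j)=n^{-o(1)}$. Thus $\bar F_n/\bar F\to1$ uniformly on $[0,2T_j]$, and letting $\varepsilon\to0$ gives $p_j\sim\bar F(T_j)$.

For $T=(1\pm\varepsilon)T_j$, (4.4) now yields
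$$P_n[X^2;|X|\le T]=2\int_0^Tx\bar F_n(x)\,dx-T^2\bar F_n(T)\sim\frac{T^2\bar F(T)}{2\gamma}.$$
By (4.7), the region $|x|>(1+\varepsilon)T_j$ contributes at most $C\sigma_j^2\bar F_n(T_j)=o(T_j^2\bar F(T_j))$ to $P_n((1-\Psi_j)X^2)$. Letting $\varepsilon\to0$ and using (4.6) and (4.7), we obtain $\alpha_j\sigma_j^2\sim T_j^2\bar F(T_j)/(2\gamma)$.

By the definition of $T_j$, this says that $p_j\sim\gamma\alpha_j/t_{j+1}$. In particular $p_j=o(\alpha_j)$ for all $j<m$. Consequently $\alpha_1\to1$ and
$$\bar F(T_j)\sim\alpha_{j+1}\sim\frac{\gamma\alpha_j}{t_{j+1}},\qquad j<m. \tag{4.8}$$

*Step 5: descending induction.* For $0<a'<a$,
$$\sum_iX_i^2\le\Big(\sum_i|X_i|^{a'}\Big)^{2/a'}=O_P(n^{2/a'}).$$
Hence $\alpha_m\sigma_m^2\sim P_nX^2\le n^{2\gamma+o(1)}$. With (4.5), this gives $t_m\sim\gamma\log N_m$.

Suppose that $t_{j+1}\sim\gamma\log N_{j+1}=\gamma N_j$. Then (4.8) and (4.5) give
$$\bar F(T_j)\sim\alpha_{j+1}\sim\alpha_j/N_j=N_j^{-1+o(1)}.$$
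Therefore $\sigma_j\sim T_j/\sqrt{2\gamma N_j}=N_j^{\gamma+o(1)}$, which continues the induction.

Finally, $\alpha_1\to1$ and $\alpha_{j+1}\sim\alpha_j/N_j$ give the formula for the weights. The formulas for the scales follow from $\bar F(T_j)\sim\alpha_{j+1}$ and $\alpha_m\sigma_m^2\sim P_nX^2$. □

## 5. The error for power tails

For every stationary pilot, every $j$ and every $R>0$, we have $\int_{-R}^R\widehat f\le1-\alpha_j+R/h_j$. Hence
$$\|\widehat f-f\|_1\ge2\big(\alpha_j-R/h_j-\bar F(R)\big). \tag{5.1}$$
For the maximum likelihood pilot, Theorem 2.4 and Lemma 3.1 give
$$h_j=n^{-1/5+o(1)}\quad(j<m),\qquad h_m=n^{\gamma-1/5+o(1)}. \tag{5.2}$$
Note that $\gamma>1/5$ exactly when $a<10/7$.

PROOF OF THEOREM 2.5(a). For $j<m$, apply (2.6) with $u=f$ and $R=n^{1/10}$. It gives $\|e_j\|_1\le n^{-c}$ w.h.p. Using (2.5) for $e_m$, we get $\|\widehat f-f\|_1\le2\alpha_m+n^{-c}$.

Conversely, (5.1) with $j=m$ and $R=n^{(\gamma-1/5)/2}$ gives $\|\widehat f-f\|_1\ge2\alpha_m-n^{-c}$ w.h.p. It remains to insert the value of $\alpha_m$ from Theorem 2.4. □

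PROOF OF THEOREM 2.5(b). Choose $\beta$ and $\theta<1$ with $1/5<\beta<\theta\gamma$, and put $R=n^{\theta/a}$. Then $\bar F(R)=n^{-\theta+o(1)}$, so (2.4), with a slightly larger exponent, applies to all the sets used below. Every statement in this proof holds w.h.p., uniformly over stationary pilots.

*Step 1: there is a wide centred component.* Each of the $m+1$ sets
$$\{2kR\le|x|\le(2k+1)R\},\qquad k=1,\dots,m+1,$$
has empirical probability at least $c\bar F(R)$. Hence, for some $l$, we have $P_n[\phi_l;B]\ge c\bar F(R)$ for two of these sets $B$. One of the two is at distance at least $c\max\{R,|\mu_l|\}$ from $\mu_l$. By (4.1),
$$\alpha_l\ge c\bar F(R),\qquad\alpha_l\sigma_l^2\ge c\bar F(R)\max\{R,|\mu_l|\}^2. \tag{5.3}$$
In particular, $\sigma_l\ge n^{\theta\gamma-o(1)}$.

If $|\mu_l|\ge4\sigma_l$, then (4.1) gives $\alpha_l\le2\bar F_n(|\mu_l|/2)$. It follows that
$$\alpha_l\mu_l^2\le C\bar F(R)\max\{R,|\mu_l|\}^2,$$
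by monotonicity when $|\mu_l|\ge2R$ and by (4.4) otherwise. Comparing with (5.3), we see that $|\mu_l|\le C\sigma_l$ in all cases. Since also $\sigma_l\le s+\max_i|X_i|\le n^C$, we conclude that
$$f_0(x)\ge n^{-C}e^{-x^2/\sigma_l^2},\qquad x\in\mathbb R. \tag{5.4}$$

*Step 2: the weights cannot fall too fast.* Order the components by increasing $r_j=(\mu_j^2+\sigma_j^2)^{1/2}$. By Corollary 4.3, $r_*\to\infty$. Suppose that $r_*\le r_j\le n^\beta$, and put $T=C_1r_j\sqrt{\log n}$. Then $T\le R$ and $r_j=o(\sigma_l)$.

For $i\le j$ and $|x|\ge T$, we have $f_i(x)\le e^{-x^2/(8r_j^2)}$, because $K_\sigma(y)$ increases in $\sigma$ for $\sigma\le|y|$. If $C_1$ is large, (5.4) then gives $\phi_i(x)\le e^{-x^2/(10r_j^2)}$. Consequently,
$$\sum_{i>j}\alpha_i\ge\tfrac12\bar F_n(T).$$
Also, by (4.2) and (4.4),
$$\tfrac12\alpha_jr_j^2\le P_n(\phi_jX^2)\le P_n[X^2;|X|\le T]+Cr_j^2\bar F_n(T)\le CT^2\bar F_n(T).$$
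Together, these inequalities show that some $i>j$ has $\alpha_i\ge c\alpha_j/\log n$.

*Step 3: conclusion.* Start at $*$ and apply Step 2 at most $m-1$ times. We reach a component with $r_j>n^\beta$ and $\alpha_j\ge c(\log n)^{1-m}$.

Since $\bar F_n(n^\beta/2)=o(\alpha_j)$, (4.1) implies $|\mu_j|\le n^\beta/2+2\sigma_j$. Hence $\sigma_j\ge n^\beta/6$, and Lemma 3.1 gives $h_j\ge n^{\beta-1/5-o(1)}$. Now apply (5.1) with radius $n^{(\beta-1/5)/2}$. □

PROOF OF THEOREM 2.5(c). For $j<l$, the quadratic $q=q_{jl}$ has $|q''|\le1$ w.h.p. By Theorem 2.4, its maximum is
$$q_{\max}=\log\frac{\alpha_j\sigma_l}{\alpha_l\sigma_j}+\frac{(\mu_j-\mu_l)^2}{2(\sigma_l^2-\sigma_j^2)}\le C\log n.$$
Thus $(q')^2=2|q''|(q_{\max}-q)\le C\log n+2|q|$. Differentiating (2.7), we find that w.h.p.
$$|\phi_j'|+|\phi_j''|\le C\sum_{k<l}\phi_k\phi_l\big(1+(q_{kl}')^2\big)\le C\log n.$$
It follows that
$$\|b_j\|_2\le\tfrac12h_j^2\|(\phi_jf)''\|_2\le Ch_j^2\log n. \tag{5.5}$$

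Next we bound the stochastic terms. Fix $\varepsilon>0$ and put $h=n^{-1/5-\varepsilon}$, so that $h\le h_j$ for all $j$ w.h.p. For a signed measure $\nu$ with Fourier transform $\mathcal F\nu$, let
$$\|\nu\|_-^2=\frac1{2\pi}\int\frac{|\mathcal F\nu(\xi)|^2}{1+h^2\xi^2}\,d\xi.$$
This norm is dual to $(\|u\|_2^2+h^2\|u'\|_2^2)^{1/2}$. Since $h\|\phi_j'\|_\infty\le1$, multiplication by $\phi_j$ has operator norm at most $2$ for both norms. Moreover, $e^{-h_j^2\xi^2}\le(1+h^2\xi^2)^{-1}$ and $E\|P_n-P\|_-^2\le1/(2nh)$. Therefore
$$\|e_j-b_j\|_2\le2\|P_n-P\|_-=O_P(n^{-2/5+\varepsilon/2}). \tag{5.6}$$

It remains to bound $b_m$ from below. The function $\phi_mf$ has mass $(1+o(1))\alpha_m$, and all but a fraction $o(1)$ of it lies in $[-n^\varepsilon,n^\varepsilon]$. Hence $|\mathcal F(\phi_mf)(\xi)|\ge\alpha_m/3$ for $|\xi|\le n^{-\varepsilon}$. Since $h_m\to0$, Plancherel's theorem gives
$$\|b_m\|_2^2\ge c\,\alpha_m^2h_m^4n^{-5\varepsilon}.$$

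As $\varepsilon$ is arbitrary, (5.2) and (5.5) show that $\|b_m\|_2=n^{2\gamma-2/5+o(1)}$. By (5.5) and (5.6), all the other terms of $\widehat f-f$ have norm at most $n^{-2/5+o(1)}$. Since $4\gamma-4/5=4/a-14/5$, the proof is complete. □

## 6. Examples

### 6.1. The Cauchy density

Let $f(x)=1/(\pi(1+x^2))$. Then $a=1$, $\gamma=1/2$ and $Q(y)\sim2y/\pi$. With one component, the $L^1$ error tends to $2$. With two components, the maximum likelihood pilot gives
$$\alpha_2\sim\frac1{\log n},\qquad\sigma_1\sim\frac2\pi\sqrt{\log n},\qquad\|\widehat f-f\|_1\sim\frac2{\log n}.$$

The integrated squared error can be computed as well. By (2.5), $e_1$ is bounded w.h.p., and we showed that $\|e_1\|_1\le n^{-c}$. Also $\|K_{h_2}*(\phi_2P_n)\|_2^2\le1/h_2$. Thus $\widehat f-f$ differs from $-\phi_2f$ by at most $n^{-c}$ in $L^2$. By (4.7), with $T_1\sim(2/\pi)\log n$,
$$\|\widehat f-f\|_2^2\sim\int_{|x|>T_1}f^2\sim\frac{\pi}{12\log^3n}.$$

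The slow rate is caused by the widest bandwidth, and it can be avoided without changing the pilot. Use the ordinary estimator (1.1) with $h=1.06\,\sigma_*n^{-1/5}$. Its bias has $L^2$ norm at most $h^2\|f''\|_2/2$, and the $L^2$ norm of its stochastic term decreases with $h$. Under (2.3), for $f\in W^{2,2}$, its integrated squared error is therefore $O_P(\sigma_*^4n^{-4/5})$. For the Cauchy density and $m\ge2$, Theorem 2.4 turns this into
$$O_P\big(n^{-4/5}(\log_{m-1}n)^2\big).$$

### 6.2. Densities at the threshold

We use the classical construction of fractional iterates through Abel's equation **[13]**. Fix $\kappa\ge1$ and let $E(t)=e^{\kappa t}$. Choose a $C^1$ function $H$ on $[0,1]$ with
$$H(0)=0,\qquad H(1)=1,\qquad H'>0,\qquad H'(0)=\kappa H'(1).$$
Extend it to $[0,\infty)$ by $H(E(t))=H(t)+1$. For $\theta>0$, put $G_\theta=H^{-1}(H+\theta)$. These maps commute, and $G_1=E$.

At $t=E(u)$ we have
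$$\frac{G_\theta(t)}t=e^{\kappa(G_\theta(u)-u)},\qquad G_\theta'(t)=G_\theta'(u)\,\frac{G_\theta(t)}t. \tag{6.1}$$
By induction over the intervals $E^{\circ k}([0,1])$, both $G_\theta(t)-t$ and $G_\theta'(t)$ are bounded below by a positive constant. The first identity in (6.1) then gives, in turn, $G_\theta(t)-t\to\infty$, then $G_\theta(t)/t\to\infty$, and then $G_\theta(t)/t\ge t^3$ for large $t$. By the second identity, $G_\theta'(t)\ge t^2$ for large $t$.

Let $m\ge2$ and $g=G_{1/m}$, so that $g^{\circ m}(t)=e^{\kappa t}$. Writing $t=G_{1-1/m}(v)$, we get $\log g(t)=\kappa v=o(t)$. By (6.1), for large $t=E(u)$,
$$\frac{t\,g'(t)}{g(t)}=g'(u)\ge\kappa^{-2}\log^2t.$$
Hence $g$ is regular, and $g'(t)/g(t)^2\ge1/(t\,g(t))$ for large $t$.

Any density with $P(\log|X|>t)=1/g(t)$ for large $t$ therefore satisfies both tail assumptions of Theorem 2.3. Here $\kappa_m(g)=\kappa$ and $\kappa_{m+1}(g)=\infty$. With the maximum likelihood pilot, the method with $m$ components is consistent if $\kappa>5$ and inconsistent if $\kappa<5$. With $m+1$ components it is consistent in both cases.

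Finally, $g(t)=\exp(\log^3t)$ is regular and has $\kappa_m(g)=0$ for every $m$. For the corresponding densities, all moments of $\log(1+|X|)$ are finite, yet no fixed number of components makes the method consistent.
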